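# A Short Proof of Local Asymptotic Normality for the Ergodic Cox-Ingersoll-Ross Model at a Fixed Sampling Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Amengual and Puig-Codina (2026) proved that the ergodic Cox-Ingersoll-Ross process, started at a fixed positive value and sampled at a fixed interval, is locally asymptotically normal with non-singular information, whether or not the Feller condition holds. We give a short proof of this theorem. The log-likelihood ratio of one transition is the difference of two conditional cumulant generating functions of a single latent vector. One elementary inequality then replaces the estimates of Bessel functions, and no third derivative is needed. The same identity yields their two further asymptotic theorems on a compact parameter set with the true value in its interior: consistency and asymptotic normality of maximum likelihood, and the Bernstein-von Mises theorem for priors whose density is positive and continuous at the true value.

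**Keywords:** Cox-Ingersoll-Ross process, local asymptotic normality, exponential family, data augmentation, Bernstein-von Mises theorem.

**JEL classification:** C11, C13, C22.

## 1 Introduction

The square-root diffusion goes back to Feller (1951), and it became a standard model of the short rate with Cox et al. (1985). The *Cox-Ingersoll-Ross* (CIR) process solves

$$dX_t=(a+bX_t)\,dt+\sigma\sqrt{X_t}\,dW_t,\qquad X_0=x_0>0, \tag{1}$$

where $a,\sigma>0$, $b\in\mathbb R$ and $W$ is a Brownian motion. It is ergodic when $b<0$. It avoids zero exactly when the *Feller condition* $2a/\sigma^2\ge1$ holds.

Work on *Local Asymptotic Normality* (LAN) for this model divides according to the sampling scheme. Overbeck (1998) treats continuous records, and Ben Alaya et al. (2020) treat a vanishing sampling interval. In the latter setting, Ning (2026) obtains LAN for the drift parameters of the ergodic process whenever $2a/\sigma^2>1$. For a fixed interval, Overbeck and Rydén (1997) prove LAN under the Feller condition. Amengual and Puig-Codina (2026), henceforth AP, remove that condition and show that the information matrix is non-singular (their Theorem 2). They go on to maximum likelihood (Theorem 3) and a Bernstein-von Mises theorem (Theorem 4).

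To our knowledge, theirs is the only earlier proof that covers the whole ergodic region at a fixed interval. It expands the log-likelihood to third order. Ten third derivatives of the logarithm of a Bessel function are reduced to seven quantities, each of which is bounded through moment inequalities for the Bessel distribution, cf. Devroye (2002). Non-singularity and uniform convergence require further estimates.

The purpose of this paper is to prove these three theorems, under the same assumptions, without such computations. For their Gibbs sampler, AP add a Beta variable to the usual latent Poisson count, building on Hamura et al. (2023). That variable plays no part in their asymptotic analysis. We observe that it turns each transition into an incomplete observation of a three-parameter exponential family. Domination of the Hessian then follows from Jensen's inequality, the information identity from the law of total variance, and uniform convergence from convexity.

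The general ideas are classical. Sundberg (1974) expresses likelihood derivatives for incomplete exponential family data as differences of cumulants; see also Dempster et al. (1977) and Louis (1982). Le Cam and Yang (1988) study LAN under loss of information, and Drost et al. (2008) exploit such a structure in integer-valued autoregressions. Our use of convexity follows Andersen and Gill (1982). The final Taylor and Laplace arguments are the usual ones, cf. Billingsley (1961), Walker (1969) and Borwanker et al. (1971). Our contribution is the reduction of the CIR problem to these ideas. We invoke no theorem from these papers and no lemma of AP.

The paper proceeds as follows. Section 2 gives the exponential family (Proposition 1) and the likelihood ratio identity (Proposition 2). Section 3 states LAN (Theorem 1) and the results on maximum likelihood (Theorem 2) and the posterior (Theorem 3). Section 4 concludes. The proofs are in Appendix A. Appendix B, which they do not need, extends Theorem 3 to proper priors without compact support.

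## 2 Data Augmentation

### 2.1 Equidistant Observations

Fix a sampling interval $0<\Delta<\infty$, and from now on let $X_t$ denote the observation at time $t\Delta$. We use the parametrization of AP,

$$\tau=\frac{\sigma^2(e^{b\Delta}-1)}{4b},\qquad \rho=e^{b\Delta},\qquad n=\frac{4a}{\sigma^2},$$

with $\tau=\sigma^2\Delta/4$ if $b=0$. Then $\theta=(\tau,\rho,n/2)$ ranges over $\Theta=(0,\infty)^3$, and the ergodic region is $\Theta^*=\{\theta\in\Theta:\rho<1\}$. The transition law is a scaled non-central $\chi^2$, cf. Cox et al. (1985). It is therefore a Poisson mixture of Gamma laws, with density

$$\pi(y\mid x,\theta)=\sum_{h\ge0}e^{-\rho x/(2\tau)}\frac{(\rho x/(2\tau))^h}{h!}\cdot\frac{y^{n/2+h-1}e^{-y/(2\tau)}}{\Gamma(n/2+h)\,(2\tau)^{n/2+h}},\qquad x,y>0, \tag{2}$$

and Laplace transform

$$\phi_\theta(\lambda,x)=(1+2\tau\lambda)^{-n/2}\exp\Big\{-\frac{\rho\lambda x}{1+2\tau\lambda}\Big\},\qquad\lambda\ge0. \tag{3}$$

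Two familiar properties can be read from (3). First, integrating over $x$ against the Gamma law $\mathcal G(n/2,c)$ with scale $c$ gives $(1+(2\tau+\rho c)\lambda)^{-n/2}$. Hence $\mathcal G(n/2,\,2\tau/(1-\rho))$ is invariant when $\rho<1$. Second, $\ln\phi_\theta(\lambda,\cdot)$ is affine. Its slopes for $\lambda=1,2$ determine $\tau$ and $\rho$, and its intercept then determines $n$. Hence the transition laws from any two distinct states identify $\theta$.

### 2.2 A Latent Exponential Family

Define

$$\omega=(\beta,\gamma,\alpha)=\Big(\frac1{2\tau},\ \ln\frac{\rho}{4\tau^2},\ \frac n2\Big),\qquad A_x(\omega)=\ln\Gamma(\alpha)-\alpha\ln\beta+\frac{xe^\gamma}{\beta}.$$

The map $\theta\mapsto\omega(\theta)$ is a smooth diffeomorphism from $\Theta$ onto the open convex set $\Omega=(0,\infty)\times\mathbb R\times(0,\infty)$.

**Proposition 1** *Exponential Family Representation*

*For all $x,y>0$ there is a measure $\nu_{x,y}$ on $\{z\in\mathbb R^3:z_1=-y\}$, not depending on $\theta$, such that*

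$$\pi(y\mid x,\theta)=\int e^{\omega^\top z-A_x(\omega)}\,\nu_{x,y}(dz)\qquad\text{for all }\theta\in\Theta. \tag{4}$$

Fix the true value $\theta_0\in\Theta^*$ and put $\omega_0=\omega(\theta_0)$. We construct a triple $(X,Y,Z)$. Draw $X$ from the invariant law under $\theta_0$. Given $X=x$, draw $Y$ from $\pi(\cdot\mid x,\theta_0)$. Given $(X,Y)=(x,y)$, draw $Z$ from

$$\frac{e^{\omega_0^\top z-A_x(\omega_0)}\,\nu_{x,y}(dz)}{\pi(y\mid x,\theta_0)}.$$

The symbols $\mathbb E$ and $\operatorname{Var}$ refer to this triple. Conditional moments are computed from these explicit kernels, so they are defined for every $x,y>0$. For $v\in V=\Omega-\omega_0$, set

$$\kappa_{x,y}(v)=\ln\mathbb E\{e^{v^\top Z}\mid X=x,Y=y\},\qquad \kappa_x(v)=\ln\mathbb E\{e^{v^\top Z}\mid X=x\}.$$

**Proposition 2** *Likelihood Ratio Identity*

*For all $x,y>0$ and $\theta\in\Theta$, with $v=\omega(\theta)-\omega_0$,*

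$$\kappa_x(v)=A_x(\omega_0+v)-A_x(\omega_0), \tag{5}$$

$$\ell(\theta;x,y):=\ln\frac{\pi(y\mid x,\theta)}{\pi(y\mid x,\theta_0)}=\kappa_{x,y}(v)-\kappa_x(v). \tag{6}$$

These formulas explain why the Feller condition is irrelevant. Derivatives of (6) near $\theta_0$ are controlled by any exponential moment of $|Z|$, however small its order. By (5), the coordinate $Z_3$ paired with the Feller index $n/2$ is the logarithm of a $\mathcal G(n_0/2,2\tau_0)$ variable, and it has such a moment for every $n_0>0$.

## 3 Large-Sample Theory

Let $P_\theta$ be the law of the observations started at $X_0=x_0$, and write $P_0=P_{\theta_0}$. With $g(x,y)=\nabla_\theta\ln\pi(y\mid x,\theta_0)$, define the log-likelihood ratio, the normalized score and the information matrix by

$$\Lambda_T(\theta)=\sum_{t=1}^T\ell(\theta;X_{t-1},X_t),\qquad \mathbf S_T=\frac1{\sqrt T}\sum_{t=1}^Tg(X_{t-1},X_t),\qquad \mathbf K=\mathbb E\{g(X,Y)g(X,Y)^\top\}.$$

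The main result is Theorem 2 of AP. In our version the remainder vanishes almost surely, and uniformly over bounded sets of local parameters.

**Theorem 1** *Local Asymptotic Normality*

*Fix $0<\Delta<\infty$, $x_0>0$ and $\theta_0\in\Theta^*$. Then $\mathbf K$ is finite and positive definite, $\mathbf S_T\to\mathcal N(0,\mathbf K)$ weakly under $P_0$, and for every $M<\infty$,*

$$\sup_{|u|\le M}\Big|\Lambda_T\big(\theta_0+u/\sqrt T\big)-u^\top\mathbf S_T+\tfrac12u^\top\mathbf Ku\Big|\to0\qquad P_0\text{-a.s.}$$

The next two results are Theorems 3 and 4 of AP, with almost sure convergence in place of convergence in probability.

**Theorem 2** *Conditional Maximum Likelihood*

*In the setting of Theorem 1, let the parameter space be a compact set $\Theta^\dagger\subset\Theta^*$ with $\theta_0$ in its interior. Let $\hat\theta_T$ be a measurable maximizer of $\Lambda_T$ over $\Theta^\dagger$. Then $\hat\theta_T\to\theta_0$ $P_0$-a.s., and $\sqrt T(\hat\theta_T-\theta_0)\to\mathcal N(0,\mathbf K^{-1})$ weakly under $P_0$.*

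**Theorem 3** *Bernstein-von Mises*

*In the setting of Theorem 2, let the prior $\Pi$ be a probability measure on $\Theta^\dagger$. Assume that in a neighborhood of $\theta_0$ it has a Lebesgue density $q$, which is positive and continuous at $\theta_0$. Then*

$$\big\|\Pi(\cdot\mid X_0,\dots,X_T)-\mathcal N(\hat\theta_T,\,T^{-1}\mathbf K^{-1})\big\|_{TV}\to0\qquad P_0\text{-a.s.}$$

## 4 Conclusion

The augmentation behind the Gibbs sampler of AP also delivers their asymptotic theory. Once the log-likelihood ratio is written as (6), the only derivative bound required is inequality (7) below, which makes no distinction between $n_0\ge2$ and $n_0<2$. Like the asymptotic results of AP, ours concern a fixed sampling interval and an ergodic true parameter. They do not address $\rho_0\ge1$, irregular sampling or the convergence of the sampler.

## A Proofs

We use four textbook facts. Only the first three are needed for Theorem 1.

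**(F1)** Let $Q$ be a probability measure on $\mathbb R^3$, and suppose $\kappa(v)=\ln\int e^{v^\top z}Q(dz)$ is finite on an open convex set. Then $\kappa$ is smooth and convex there. Its gradient and Hessian at $v$ are the mean and covariance matrix of $e^{v^\top z-\kappa(v)}Q(dz)$. See Brown (1986), Chapters 1 and 2.

**(F2)** A stationary Markov chain with a strictly positive transition density is ergodic. Hence time averages of integrable functions of consecutive states converge almost surely to their expectations. See Douc et al. (2018), Chapter 5.

**(F3)** Let $\xi_t$ be square-integrable martingale differences in $\mathbb R^3$. Suppose that, in probability, $T^{-1}\sum_{t\le T}E\{\xi_t\xi_t^\top\mid\mathcal F_{t-1}\}$ tends to a constant matrix $\Sigma$, and $T^{-1}\sum_{t\le T}E\{|\xi_t|^2\mathbf 1_{\{|\xi_t|>\delta\sqrt T\}}\mid\mathcal F_{t-1}\}\to0$ for each $\delta>0$. Then $T^{-1/2}\sum_{t\le T}\xi_t\to\mathcal N(0,\Sigma)$ weakly. This is Corollary 3.1 of Hall and Heyde (1980), with the Cramér-Wold device.

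**(F4)** If finite convex functions on an open convex set converge on a dense subset to a finite convex function, they converge to it uniformly on compact subsets. See Rockafellar (1970), Theorem 10.8.

Below, $\|\cdot\|$ is the operator norm and $C$ denotes a finite constant.

**Proof of Proposition 1.**

Let $m_0$ be the unit mass at $1$. For $h\ge1$, let $m_h(ds)=(1-s)^{h-1}ds/\Gamma(h)$ on $(0,1)$. The Beta integral gives

$$\frac1{\Gamma(\alpha+h)}=\frac1{\Gamma(\alpha)}\int s^{\alpha-1}\,m_h(ds),\qquad h\ge0.$$

Substitute this into (2) and use $\rho\beta^2=e^\gamma$ to obtain

$$\pi(y\mid x,\theta)=\sum_{h\ge0}\int\exp\{-\beta y+\gamma h+\alpha\ln(sy)-A_x(\omega)\}\,\frac{(xy)^h}{h!\,sy}\,m_h(ds).$$

Take for $\nu_{x,y}$ the image of the measure $\frac{(xy)^h}{h!\,sy}m_h(ds)$ under $(h,s)\mapsto(-y,\,h,\,\ln(sy))$. $\square$

**Proof of Proposition 2.**

By (4) and the definition of $Z$,

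$$e^{\kappa_{x,y}(v)}=e^{A_x(\omega_0+v)-A_x(\omega_0)}\,\frac{\pi(y\mid x,\theta)}{\pi(y\mid x,\theta_0)}.$$

Integrating against $\pi(y\mid x,\theta_0)\,dy$ gives (5). Taking logarithms then gives (6). $\square$

In particular, both cumulant generating functions are finite on $V$. By (F1), $\ell$ is smooth in $\theta$.

**Lemma A.1** *Averages from a Fixed Initial Value.*

*If $f:(0,\infty)^2\to\mathbb R$ is measurable and $\mathbb E|f(X,Y)|<\infty$, then $T^{-1}\sum_{t=1}^Tf(X_{t-1},X_t)\to\mathbb Ef(X,Y)$ $P_0$-a.s.*

**Proof of Lemma A.1.**

For the stationary chain this is (F2). Under $P_0$ the variable $X_1$ has a density, and the invariant density is positive on $(0,\infty)$. So the law of $(X_1,X_2,\dots)$ is absolutely continuous with respect to the stationary law. The remaining term $f(x_0,X_1)/T$ tends to zero. $\square$

**Proof of Theorem 1.**

*Step 1: an integrable envelope.* By (5), $\kappa_x(v)$ is affine in $x$, with a slope that tends to zero as $v\to0$. Since $X$ has a Gamma law, $\mathbb Ee^{v^\top Z}=\mathbb Ee^{\kappa_X(v)}$ is finite for all small $v$. Also $e^{c|Z|}\le\sum_{v\in\{-c,c\}^3}e^{v^\top Z}$ for $c>0$. We may therefore fix $\epsilon>0$ such that $\{|v|\le\epsilon\}\subset V$ and $R=e^{\epsilon|Z|}$ satisfies $\mathbb ER^3<\infty$.

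Let $(\kappa,\mathcal H)$ be either $(\kappa_X,\sigma(X))$ or $(\kappa_{X,Y},\sigma(X,Y))$, and let $|v|\le\epsilon$. We have $|Z|+|Z|^2\le CR$, and Jensen's inequality gives $1/\mathbb E\{e^{v^\top Z}\mid\mathcal H\}\le\mathbb E\{R\mid\mathcal H\}$. By (F1) and Hölder's inequality,

$$|\nabla\kappa(v)|+\|\nabla^2\kappa(v)\|\le\frac{\mathbb E\{(|Z|+|Z|^2)e^{v^\top Z}\mid\mathcal H\}}{\mathbb E\{e^{v^\top Z}\mid\mathcal H\}}\le C\,\mathbb E\{R^2\mid\mathcal H\}\,\mathbb E\{R\mid\mathcal H\}\le C\,\mathbb E\{R^3\mid\mathcal H\}. \tag{7}$$

The right side is integrable and does not depend on $v$. Since $\omega(\cdot)$ is smooth, (6) shows that for some $r_0>0$,

$$\mathbb E\sup_{|\theta-\theta_0|\le r_0}\|\nabla^2\ell(\theta;X,Y)\|<\infty. \tag{8}$$

*Step 2: score and information.* Let $J$ be the Jacobian matrix of $\omega$ at $\theta_0$, which is invertible. Put

$$D=\mathbb E\{Z\mid X,Y\}-\mathbb E\{Z\mid X\}.$$

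By (6) and (F1),

$$g(X,Y)=J^\top D,\qquad \nabla^2\ell(\theta_0;X,Y)=J^\top\big(\operatorname{Var}\{Z\mid X,Y\}-\operatorname{Var}\{Z\mid X\}\big)J+\sum_{i=1}^3D_i\,\nabla^2\omega_i(\theta_0).$$

For every $x>0$, the tower property and the law of total variance give

$$\mathbb E\{D\mid X=x\}=0,\qquad \mathbb E\{DD^\top\mid X=x\}=\operatorname{Var}\{Z\mid X=x\}-\mathbb E\big\{\operatorname{Var}\{Z\mid X,Y\}\mid X=x\big\}. \tag{9}$$

As $\mathbb E|Z|^2<\infty$, the matrix $\mathbf K=J^\top\mathbb E\{DD^\top\}J$ is finite, and $\mathbb E\nabla^2\ell(\theta_0;X,Y)=-\mathbf K$.

*Step 3: non-singularity.* Suppose $u^\top D=0$ a.s. We must show that $u=0$. There is an $x>0$ such that, given $X=x$, the variable $\mathbb E\{u^\top Z\mid X,Y\}$ is a.s. equal to a constant $k$. Since $Z_1=-Y$, for all $\lambda\ge0$,

$$u^\top\nabla\kappa_x(\lambda,0,0)=\frac{\mathbb E\{u^\top Z\,e^{-\lambda Y}\mid X=x\}}{\mathbb E\{e^{-\lambda Y}\mid X=x\}}=k.$$

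By (5), this says that for all $\beta=\beta_0+\lambda\ge\beta_0$,

$$-u_1\Big(\frac{\alpha_0}{\beta}+\frac{xe^{\gamma_0}}{\beta^2}\Big)+u_2\,\frac{xe^{\gamma_0}}{\beta}+u_3\Big(\frac{\Gamma'(\alpha_0)}{\Gamma(\alpha_0)}-\ln\beta\Big)=k.$$

The functions $1$, $\ln\beta$, $\beta^{-2}$ and $\beta^{-1}$ are linearly independent. The coefficients of the last three give, in turn, $u_3=0$, $u_1=0$ and $u_2=0$.

*Step 4: the central limit theorem.* By (9), $\xi_t=g(X_{t-1},X_t)$ has conditional mean zero under $P_0$. It is square integrable, because

$$\mathbb E\{|D|^2\mid X=x\}\le\operatorname{tr}\nabla^2A_x(\omega_0)\le C(1+x)$$

and each $X_t$ has finite mean, its conditional mean being $\rho_0X_{t-1}+n_0\tau_0$. By Lemma A.1, the averaged conditional covariance matrices tend to $\mathbf K$. By the same lemma, the upper limit of the Lindeberg average in (F3) is at most $\mathbb E\{|g|^2\mathbf 1_{\{|g|>N\}}\}$ for every integer $N$, so it is zero. Hence $\mathbf S_T\to\mathcal N(0,\mathbf K)$ weakly.

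*Step 5: the expansion.* Let

$$w_r(x,y)=\sup_{|\theta-\theta_0|\le r}\|\nabla^2\ell(\theta;x,y)-\nabla^2\ell(\theta_0;x,y)\|.$$

By (8) and dominated convergence, $\mathbb Ew_r(X,Y)\to0$ as $r\downarrow0$. Apply Lemma A.1 to the entries of $\nabla^2\ell(\theta_0;\cdot,\cdot)$ and to $w_r$ for rational $r\le r_0$. With Step 2, this gives

$$\lim_{r\downarrow0}\ \limsup_{T\to\infty}\ \sup_{|\theta-\theta_0|\le r}\big\|T^{-1}\nabla^2\Lambda_T(\theta)+\mathbf K\big\|=0\qquad P_0\text{-a.s.} \tag{10}$$

By Taylor's formula, for some $\bar\theta$ with $|\bar\theta-\theta_0|\le|u|/\sqrt T$,

$$\Lambda_T(\theta_0+u/\sqrt T)=u^\top\mathbf S_T+\frac1{2T}\,u^\top\nabla^2\Lambda_T(\bar\theta)\,u.$$

The theorem now follows from (10). $\square$

**Lemma A.2** *Separation.*

*$P_0$-a.s., every non-empty compact set $F\subset\Theta\setminus\{\theta_0\}$ satisfies $\limsup_T T^{-1}\sup_F\Lambda_T<0$.*

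**Proof of Lemma A.2.**

Fix $\theta\in\Theta$, and write $v=\omega(\theta)-\omega_0$ and $\ell=\ell(\theta;X,Y)$. Then $\mathbb Ee^\ell=1$. The variable $\kappa_X(v)$ is affine in $X$, hence integrable. So is $\kappa_{X,Y}(v)$, since Jensen's inequality and (6) give

$$v^\top\mathbb E\{Z\mid X,Y\}\le\kappa_{X,Y}(v)\le\kappa_X(v)+e^{\ell}.$$

The averages $T^{-1}\sum_t\kappa_{X_{t-1},X_t}$ and $T^{-1}\sum_t\kappa_{X_{t-1}}$ are convex on $V$. By Lemma A.1, they converge a.s. at all rational points to the finite convex functions $\mathbb E\kappa_{X,Y}$ and $\mathbb E\kappa_X$. By (F4) and (6), almost surely $T^{-1}\Lambda_T$ converges, uniformly on compact subsets of $\Theta$, to the continuous function $\theta\mapsto\mathbb E\ell(\theta;X,Y)$.

This limit is negative when $\theta\ne\theta_0$. Indeed, $\mathbb E\ell\le\mathbb E(e^\ell-1)=0$, with equality only if $\ell=0$ a.s. In that case the transition laws agree for almost every $x$, and $\theta=\theta_0$ by Section 2.1. $\square$

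**Proof of Theorem 2.**

We have $\Lambda_T(\hat\theta_T)\ge\Lambda_T(\theta_0)=0$. Lemma A.2, applied to the sets $\{\theta\in\Theta^\dagger:|\theta-\theta_0|\ge r\}$, therefore gives $\hat\theta_T\to\theta_0$ a.s. Eventually $\hat\theta_T$ is an interior point, so that $\nabla\Lambda_T(\hat\theta_T)=0$ and

$$\mathbf S_T=\Big(-\frac1T\int_0^1\nabla^2\Lambda_T\big(\theta_0+s(\hat\theta_T-\theta_0)\big)\,ds\Big)\sqrt T(\hat\theta_T-\theta_0).$$

The matrix in parentheses tends a.s. to $\mathbf K$ by (10). Theorem 1 and Slutsky's lemma finish the proof. $\square$

**Proof of Theorem 3.**

Fix a sample path on which (10) and Lemma A.2 hold. On this path $\hat\theta_T\to\theta_0$, and $\nabla\Lambda_T(\hat\theta_T)=0$ for large $T$. Choose an open ball $U\subset\Theta^\dagger$ centered at $\theta_0$ on which $q$ is defined and bounded, and on which $-T^{-1}\nabla^2\Lambda_T\succeq\mathbf K/2$ for large $T$. The posterior is proportional to

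$$\mu_T(d\theta)=T^{3/2}e^{\Lambda_T(\theta)-\Lambda_T(\hat\theta_T)}\,\Pi(d\theta).$$

Since $\Lambda_T(\hat\theta_T)\ge0$ and $\Theta^\dagger\setminus U$ is compact, Lemma A.2 gives

$$\mu_T(\Theta\setminus U)\le T^{3/2}\int_{\Theta\setminus U}e^{\Lambda_T}\,d\Pi\to0. \tag{11}$$

In the coordinate $u=\sqrt T(\theta-\hat\theta_T)$, the restriction of $\mu_T$ to $U$ has density

$$\mathbf 1_U(\theta)\,q(\theta)\,e^{\Lambda_T(\theta)-\Lambda_T(\hat\theta_T)},\qquad\theta=\hat\theta_T+u/\sqrt T.$$

Expand $\Lambda_T$ to second order at $\hat\theta_T$. By (10), this density converges pointwise to $q(\theta_0)e^{-u^\top\mathbf Ku/2}$. By the choice of $U$, it is at most $Ce^{-u^\top\mathbf Ku/4}$ for large $T$. So it converges in $L^1$.

Together with (11), this shows that in the coordinate $u$ the measure $\mu_T$ converges in total variation to a positive multiple of $\mathcal N(0,\mathbf K^{-1})$. Normalize and return to the coordinate $\theta$, which leaves total variation distances unchanged. $\square$

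## B Priors without Compact Support

The conditionally conjugate priors in Proposition 1 of AP are supported on all of $\Theta$. They need not be truncated. The proof uses the testing argument of Schwartz (1965).

**Proposition B.1** *Theorem 3 holds for any probability measure $\Pi$ on $\Theta=(0,\infty)^3$ that satisfies the same condition near $\theta_0$, with $\hat\theta_T$ still the maximizer over $\Theta^\dagger$.*

**Proof of Proposition B.1.**

Only the almost sure convergence in (11) needs a new argument, and we may take $U$ to have rational radius. For $0<\delta\le1$, consider the eight sets

$$B=\big\{\theta\in\Theta:\ \varsigma\,(\phi_\theta(\lambda,x)-\phi_{\theta_0}(\lambda,x))\ge\delta\ \text{ for all }x\in I\big\},$$

where $\varsigma=\pm1$, $\lambda\in\{1,2\}$ and $I\in\{[1,2],[3,4]\}$.

For small $\delta$ these sets cover $\Theta\setminus U$. Otherwise the intermediate value theorem gives points $\theta_k\notin U$ such that $\min_{x\in I}|\phi_{\theta_k}(\lambda,x)-\phi_{\theta_0}(\lambda,x)|\to0$ for each $\lambda$ and $I$. The affine functions $\ln\phi_{\theta_k}(\lambda,\cdot)-\ln\phi_{\theta_0}(\lambda,\cdot)$ then tend to zero along a sequence in $[1,2]$ and along a sequence in $[3,4]$. So their slopes and intercepts tend to zero. By (3) this forces $\theta_k\to\theta_0$, a contradiction.

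Fix one of the eight sets $B$, and put

$$M_T=\sum_{t=1}^T\mathbf 1_I(X_{t-1})\Big[\varsigma\big(e^{-\lambda X_t}-\phi_{\theta_0}(\lambda,X_{t-1})\big)-\delta\Big].$$

By Lemma A.1, $M_T/T\to-2c$ $P_0$-a.s., where $2c=\delta\,\mathbb E\mathbf 1_I(X)>0$. Hence $P_0$-a.s. the event $G_T=\{M_T\le-cT\}$ occurs for all large $T$.

Under $P_\theta$ with $\theta\in B$, the process $M_T$ is a submartingale that starts at zero and has increments bounded by $2$ in absolute value. For such a process, the inequality of Azuma (1967) states that $P_\theta(M_T\le-cT)\le e^{-c^2T/8}$. By Fubini's theorem,

$$E_{P_0}\Big\{\mathbf 1_{G_T}\int_Be^{\Lambda_T}\,d\Pi\Big\}=\int_BP_\theta(G_T)\,\Pi(d\theta)\le e^{-c^2T/8}.$$

Since $\sum_TT^{3/2}e^{-c^2T/8}<\infty$, it follows that $T^{3/2}\int_Be^{\Lambda_T}d\Pi\to0$ $P_0$-a.s. Summing over the eight sets gives (11). $\square$
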